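# Limits of model robustness in semi-supervised inference for treatment heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled records of covariates and treatments allow treatment heterogeneity to be estimated without a correct outcome model. The existing guarantee requires that the $N$ available records determine the propensity score to within $o(n^{-1/2})$, where $n$ is the number of outcomes. We ask how far this can be relaxed for an arbitrary propensity model. Let $r(m)$ be the minimax weighted $L_1$ error of learning the propensity score from $m$ records. We prove that the minimax risk for the explained treatment heterogeneity (ETH) lies between the orders $n^{-1/2}+r(nN)$ and $n^{-1/2}+r(N/2)$. The lower bound needs no smoothness, sparsity or convexity, and it loses no logarithmic factor. No method can therefore save more than a factor $n$ in records. Undersmoothed weights save this whole factor for Hölder models, while for other models with the same learning rate nothing can be saved. All results extend to approximately correct outcome models.

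## 1 Introduction

Before a treatment is personalized, it is useful to know how much of its effect varies with covariates that are easy to measure. Let $X$ be the covariates, $A\in\{0,1\}$ the treatment and $Y=Y(A)$ the outcome. Write $\pi(x)=\Pr(A=1\mid X=x)$ and $\mu_a(x)=E[Y(a)\mid X=x]$. The conditional average treatment effect (CATE) is $\tau=\mu_1-\mu_0$, and its variance is the total treatment heterogeneity (TTH). The ETH is the variance of the best linear approximation of $\tau(X)$ by a sub-vector $W$ of $X$.

Anniwaer and Zhang (2025) estimate both quantities from $N$ records $(X,A)$, of which $n$ also carry an outcome. If the outcome regressions have error $b$, their Assumption 3 requires $b\|\hat\pi-\pi\|_2=o_p(n^{-1/2})$. For large $N$ this can hold with $b\asymp1$, so that the outcome model may be wrong. Their condition is sufficient for particular estimators. It leaves open how many records are *necessary*, and whether a better use of the propensity model could make learning it unnecessary.

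Lower bounds for related functionals are mostly of two kinds. The first treats a specific model. Robins and Ritov (1997) consider unrestricted nuisance functions, and Robins et al. (2009) consider Hölder classes. The second takes the worst case over all models compatible with given error budgets; see Balakrishnan et al. (2023), Jin and Syrgkanis (2024), Bonvini et al. (2024), Gu et al. (2026), and Hu and Simchi-Levi (2026). Bounds of this kind do not limit what the structure of a particular model may permit. Closest in form to our result is Theorem 4.1 of Jia and Polyanskiy (2025). For likelihood-free testing in Gaussian sequence models, it bounds a product of two sample sizes from below by an estimation complexity. It assumes a convex, orthosymmetric parameter set and loses a logarithm of the dimension. We know of no published semi-supervised lower bound that applies to each propensity model separately.

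**Main contribution.** We prove that any ETH estimator with error $\varepsilon\ge n^{-1/2}$ yields a propensity learner with error $O(\varepsilon/b)$ from $nNb^2$ records. The constant depends only on the overlap. We match this bound for smooth models, which gives their exact minimax rate in $(n,N,b)$. For a twice differentiable propensity score of five covariates and no outcome model, the root-$n$ threshold is $N\asymp n^{5/4}$, whereas the existing condition requires $N\gg n^{9/4}$. Finally, we determine the best and the worst possible rate among models with a given polynomial entropy.

**Organization.** Section 2 gives the general bounds. Section 3 constructs the estimator for smooth models. Section 4 determines the range of possible rates, and Section 5 discusses the scope of the results. Proofs are in the Supplementary Material.

**Notation.** The law of $X$ is $P$, and $\int g$ means $\int g\,dP$. The norms $\|g\|_1$ and $\|g\|_2$ refer to $P$, and $\|g\|_h=\int|hg|$. We write $I$ for mutual information and $H$ for entropy, both in nats. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants in the assumptions in force.

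## 2 A lower bound for every propensity model

### 2.1 The semi-supervised experiment

We observe independent units $(X_i,A_i,Y_i)_{i=1}^n$ and $(X_i,A_i)_{i=n+1}^N$ from one population, with $3\le n\le N$.

**Assumption 1.** (a) $\{Y(0),Y(1)\}\perp A\mid X$ and $|Y(a)|\le1$. (b) The propensity score belongs to a class $\Pi$ of functions with values in $[c_0,1-c_0]$, where $c_0\in(0,1/2)$. (c) $\Pi$ is totally bounded in $L_1(P)$.

Let $D=(D_1,\dots,D_p)^\top$, with $p\ge1$, be an orthonormal basis of the span of the centered coordinates of $W$. The ETH is
$$\theta=\|\beta\|^2,\qquad \beta=\int D\tau .$$

The analyst is given outcome predictions $\mu^*=(\mu_0^*,\mu_1^*)$ with values in $[-1,1]$. For $b\in[n^{-1/2},1]$, let $\mathcal P(\mu^*,b)$ contain all laws with covariate law $P$ that satisfy Assumption 1 and $\|\mu_a-\mu_a^*\|_\infty\le b$ for both $a$. Define
$$R(n,N,b)=\sup_{\mu^*}\ \inf_{\hat\theta}\ \sup_{\mathcal P(\mu^*,b)}E|\hat\theta-\theta|.$$
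Estimators may be randomized and may use $P$, $\Pi$, $\mu^*$ and $b$. The case $b=1$ is the minimax risk without any outcome model. Lower bounds on $R$ remain valid when $P$ is unknown, or when the outcome error is bounded only in $L_2$.

We measure the difficulty of $\Pi$ by its learning curve
$$r_h(m)=\inf_{\hat\pi}\sup_{\pi\in\Pi}E\|\hat\pi-\pi\|_h ,$$
where $\hat\pi$ uses $\lfloor m\rfloor$ independent records $(X,A)$.

### 2.2 Theoretical properties

**Theorem 1.** *Let Assumption 1 hold, and let $h$ be any function in the span of $D$ with $|h|\le1$. Then*
$$b\,r_h(nNb^2)\le C\{R(n,N,b)+n^{-1/2}\},$$
*where $C$ depends only on $c_0$.*

If $W$ contains a binary covariate whose two values have probabilities bounded away from zero, $h$ can be chosen with $|h|$ bounded below. Then $r_h$ is equivalent to the ordinary $L_1$ learning curve. Theorem 1 allows any $p$. For upper bounds we take a working model of bounded dimension.

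**Assumption 2.** $\sup_x\|D(x)\|\le K$ for a constant $K$.

Put $h_k=D_k/K$ and $r=\max_{k\le p}r_{h_k}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then*
$$n^{-1/2}+b\,r(nNb^2)\ \lesssim\ R(n,N,b)\ \lesssim\ n^{-1/2}+b\,r(N/2).$$

The upper bound is the usual doubly robust bound, written with the same learning curve.

**Remark 1 (The number of records).** Suppose that learning $\pi$ to an accuracy of order $(nb^2)^{-1/2}$ takes $m^*$ records. Up to the constant in this accuracy, root-$n$ estimation is possible with $N\asymp m^*$ and requires $N\gtrsim m^*/(nb^2)$. The product-rate condition is thus conservative by at most a factor $nb^2$ in sample size, whatever the model.

**Remark 2 (Why a product appears).** Outcomes whose means have size $b$ carry $O(nb^2)$ nats in total. Consider many independent blocks of $N$ records. By the chain rule, after $O(nb^2)$ blocks have been revealed, some further block is almost independent of the outcomes. Any uncertainty about $\pi$ that remains can then be turned into undetectable confounding. Conditioning on samples to remove dependence is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). Here only records are revealed, and the information budget is charged to the outcomes. Both competing hypotheses draw the propensity score from $\Pi$ itself, so convexity is not needed.

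## 3 Attaining the lower bound

### 3.1 An estimator with undersmoothed weights

**Assumption 3.** There are constants $s,L>0$ and, for each integer $q\ge1$, a subspace $S_q\subset L_2(P)$ of dimension at most $q$ such that $\sup_{\pi\in\Pi}\|\pi-\pi_q\|_2\le Lq^{-s}$. Here $\pi_q$ is the projection of $\pi$ on $S_q$.

Let $z$ be an orthonormal basis of $S_q$. The projection estimator on a set $J$ of records is $z(x)^\top|J|^{-1}\sum_{j\in J}z(X_j)A_j$. We tune one such estimator as if it had $nNb^2$ records. It may then be inconsistent, but its noise averages out over the labeled units. This is a two-sample version of second-order debiasing (Robins et al., 2008) and of undersmoothing on separate folds (Newey and Robins, 2018).

**Algorithm 1 (The undersmoothed semi-supervised ETH estimator).**

1. Choose disjoint sets $J_0,J_1,J_2$. The set $J_0$ has $\lfloor n/3\rfloor$ labeled units, and $J_1,J_2$ have $\lfloor N/3\rfloor$ records each.
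2. Compute the projection estimator on $J_1$ with $q_1=\lceil N^{1/(2s+1)}\rceil$. Truncate it to $[c_0,1-c_0]$ to obtain $\hat\pi$.
3. Compute the projection estimator $\tilde\pi$ on $J_2$ with $q_2=\lceil(nNb^2)^{1/(2s+1)}\rceil$, without truncation.
4. Form the weights and the pseudo-outcome
$$\omega_1=\frac2{\hat\pi}-\frac{\tilde\pi}{\hat\pi^2},\qquad \omega_0=\frac2{1-\hat\pi}-\frac{1-\tilde\pi}{(1-\hat\pi)^2},$$
$$\hat\varphi=\mu_1^*-\mu_0^*+A\omega_1(Y-\mu_1^*)-(1-A)\omega_0(Y-\mu_0^*).\tag{1}$$
5. Return $\hat\theta=\min(\|\hat\beta\|,2)^2$, where $\hat\beta=|J_0|^{-1}\sum_{i\in J_0}D(X_i)\hat\varphi_i$.

**Theorem 3.** *Let Assumptions 1–3 hold. Uniformly over $\mu^*$ and $\mathcal P(\mu^*,b)$, Algorithm 1 satisfies*
$$E|\hat\theta-\theta|\lesssim n^{-1/2}+b\,(nNb^2)^{-s/(2s+1)}.$$
*If $r(m)\gtrsim m^{-s/(2s+1)}$ for $m\ge1$, this is the order of $R(n,N,b)$.*

**Remark 3 (Hölder models).** Let $X$ have a density on $[0,1]^d$ that is bounded above and below. Let $\Pi$ consist of the functions with values in $[c_0,1-c_0]$ in a Hölder ball of order $\alpha$ centered at $1/2$. Piecewise polynomials satisfy Assumption 3 with $s=\alpha/d$. The classical regression lower bound (Tsybakov, 2009, Chapter 2), applied on a cube where $|h_1|$ is bounded below, gives $r(m)\gtrsim m^{-\alpha/(2\alpha+d)}$. Hence
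$$R(n,N,b)\asymp n^{-1/2}+b\,(nNb^2)^{-\alpha/(2\alpha+d)}.$$
Root-$n$ estimation is possible exactly when $N\gtrsim(nb^2)^{d/(2\alpha)}$. The product-rate condition requires $N\gg(nb^2)^{1+d/(2\alpha)}$. At $N=n$ and $b=1$, the exponent agrees with that of Robins et al. (2009) at zero outcome smoothness.

### 3.2 An extension to unknown covariate distributions

Algorithm 1 uses $P$. For root-$n$ inference this can be avoided at a logarithmic cost in $N$. Let $\varphi^*$ be the pseudo-outcome (1) with the true weights $1/\pi$ and $1/(1-\pi)$.

**Theorem 4.** *Let Assumptions 1 and 3 hold with known spaces $S_q$ whose orthonormal bases satisfy $\sup_x\|z(x)\|^2\le Lq$. In Steps 2 and 3, use least squares regression of $A$ on $S_q$, and take $q_2=\lceil N/\log^2N\rceil$. Suppose that $n\to\infty$ and*
$$b\,(q_2^{-s}+N^{-1/2})=o(n^{-1/2}).$$
*Let $g$ be uniformly bounded, and either fixed or computed from units outside $J_0\cup J_2$. Then, along any sequence of laws in the model,*
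$$\frac1{|J_0|}\sum_{i\in J_0}g(X_i)(\hat\varphi_i-\varphi_i^*)=o_p(n^{-1/2}).$$

For bounded $W$ of fixed dimension, the ETH is a smooth function of $E\tau$, $E[W\tau]$ and the first two moments of $W$. Its plug-in estimator therefore has the same first-order expansion as if $\pi$ were known. With $g$ a centered CATE fit, Theorem 4 is also the remainder bound that Anniwaer and Zhang use for the TTH (Lemma 2 of their supplement).

## 4 The range of possible rates

We now show that the learning curve cannot determine the risk, and we find exactly how much it leaves undetermined.

**Assumption 4.** For some $s\in(0,1/2)$ and $L>0$, and every $\eta\in(0,1]$, $\Pi$ contains a sup-norm $\eta$-net of size at most $\exp(L\eta^{-1/s})$. Moreover, $r(m)\ge L^{-1}m^{-s/(2s+1)}$ for $m\ge1$.

Hölder models with $\alpha<d/2$ satisfy this assumption. For a second example, let $X$ consist of independent symmetric signs $X_0$ and $X_{\ell j}$, let $W=X_0$, and put
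$$\Pi_s=\{1/2+2^{-\ell}X_{\ell j}:\ \ell\ge2,\ 1\le j\le M_\ell\},\qquad M_\ell=\lceil\exp(2^{\ell/s})\rceil .$$

**Theorem 5.** *Let Assumptions 1, 2 and 4 hold. Then*
$$n^{-1/2}+b\,(nNb^2)^{-\frac{s}{2s+1}}\ \lesssim\ R(n,N,b)\ \lesssim\ n^{-1/2}+b\min\Big\{(nb^2)^{-s},\,N^{-\frac s{2s+1}}\Big\}.$$
*The Hölder model with $\alpha/d=s$ attains the left side for all $(n,N,b)$. The model $\Pi_s$ satisfies the same assumptions and attains the right side for all $(n,N,b)$.*

**Remark 4 (Sum and product).** At resolution $\eta$, the model has entropy $\eta^{-1/s}$. The outcomes supply information $nb^2$, and the records supply $N\eta^2$. Both rates in Theorem 5 have the form $n^{-1/2}+b\eta$, where respectively
$$\eta^{-1/s}\asymp(nb^2)\times(N\eta^2)\qquad\text{and}\qquad\eta^{-1/s}\asymp(nb^2)+(N\eta^2).$$
The two sources multiply in the best case and add in the worst case.

**Remark 5 (Optimality of the product-rate condition).** Let $nb^2\to\infty$. Since $s<1/2$, we have $b(nb^2)^{-s}\gg n^{-1/2}$. Root-$n$ estimation over $\Pi_s$ is therefore possible exactly when $N\gtrsim(nb^2)^{1+1/(2s)}$. For this model, the order of the condition of Anniwaer and Zhang cannot be improved by any estimator.

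## 5 Discussion

Robustness to the outcome model always requires a learnable propensity score, but the learning need only be possible at the hypothetical sample size $nN$. Whether this larger size can be exploited depends on the geometry of the model. Approximation by linear spaces at the rate matching the learning curve is sufficient, and an entropy bound is not.

Theorem 1 concerns the ETH of a linear working model, with no structure imposed on the CATE. It does not extend as stated to the TTH under a restricted CATE. For example, a linear CATE can be estimated from a region where $\pi$ is known, however complex $\pi$ is elsewhere. The upper bounds in Theorems 3 and 5 use $P$, and we have removed this knowledge only in the root-$n$ regime of Theorem 4. Exact rates below that regime for unknown $P$ are not determined here.

## References

Anniwaer, Y. and Zhang, Y. (2025). Semi-supervised inference for treatment heterogeneity. arXiv:2509.05048.

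Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

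Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

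Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* 52.

# Supplementary material

## A Auxiliary lemmas

Put $\kappa=c_0/2$ and $\psi=\int h\mu_1$. For $\rho\in\Pi$, a *shifted record* is a pair $(X,\tilde A)$ with $X\sim P$ and
$$\Pr(\tilde A=1\mid X)=\frac{\rho(X)-\kappa}{1-\kappa}.$$
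For a function $v$ with $|v|\le1$, a *sign observation* is a pair $(X,S)$ with $X\sim P$, $S\in\{-1,1\}$ and $E[S\mid X]=v(X)$.

Let $Q(\rho,v)$ be the law of a unit that equals $(X,1,S)$ with probability $\kappa$ and $(X,\tilde A,0)$ otherwise. Its propensity score is $\rho$, and
$$\mu_1=\kappa v/\rho,\qquad\mu_0=0.\tag{S1}$$
It arises from potential outcomes drawn independently of $A$ given $X$. Thus $Q(\rho,v)\in\mathcal P(0,b)$ whenever $|v|\le b$.

**Lemma 1.** *For $h$ as in Theorem 1, the minimax absolute error for $\psi$ over $\mathcal P(0,b)$ is at most $2R(n,N,b)$.*

In the next lemma, $\pi$ is random with finitely many values in $\Pi$. Observations are independent of one another and of a variable $\Xi$, given $\pi$. An observation $Z$ *dominates* $Z'$ if $I(\Xi;Z')\le I(\Xi;Z)$ for every joint law of $(\Xi,\pi)$. This is the less noisy order of Körner and Marton (1977), and part (a) is its known tensorization property. To *keep* an observation with probability $\lambda$ means to replace it by a blank, independently, with probability $1-\lambda$.

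**Lemma 2.**

*(a) If $Z$ dominates $Z'$, then $k$ copies of $Z$ dominate $k$ copies of $Z'$.*

*(b) A record from $\pi$ dominates a shifted record from $\pi$ kept with probability $c_0^2$.*

*(c) Let $G_\pi$ be integer-valued functions. Let $u_\pi(x)=F(x,G_\pi(x))$ for a fixed $F$ with $|F|\le1$, and let $0<t\le1/2$. Then $(X,G_\pi(X))$, kept with probability $3t^2$, dominates a sign observation with mean $tu_\pi$.*

**Lemma 3.** *There are constants $C_1,C_2$, depending only on $c_0$, with the following property. Suppose that an estimator $\hat\psi$ has risk at most $\varepsilon$ over $\mathcal P(0,b)$, where $\varepsilon\ge n^{-1/2}$. Let $\eta\ge2C_1\varepsilon/b$ and $\pi_0\in\Pi$. Let $\pi$ have any finitely supported prior on $\{\rho\in\Pi:\|\rho-\pi_0\|_h\le\eta\}$. Then, for some integer $0\le m\le C_2nN\varepsilon^2/\eta^2$, a draw $\pi'$ from the posterior given $m$ records satisfies*
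$$E\|\pi'-\pi\|_h\le\eta/25.$$

**Lemma 4.** *Fix $\hat\pi$ with values in $[c_0,1-c_0]$ and $\tilde\pi\in L_2(P)$. Under any law in $\mathcal P(\mu^*,b)$,*
$$E[\hat\varphi\mid X]-\tau=a_1(\hat\pi-\pi)^2+a_2(\tilde\pi-\pi),$$
*where the functions $a_1,a_2$ do not depend on $\tilde\pi$ and are bounded by $2b/c_0^2$. Moreover, $|\hat\varphi-\varphi^*|\lesssim|\hat\pi-\pi|+|\tilde\pi-\pi|$.*

## B Proof of lemmas

**Proof of Lemma 1.** Replace each outcome by $Y^\pm=A\{Y\pm h(X)\}/2$. The resulting laws belong to the models with error $b$ and predictions $(0,\pm h/2)$. Their CATEs are $(\mu_1\pm h)/2$. Since $h$ lies in the span of $D$, their ETHs satisfy
$$\theta^+-\theta^-=\Big(\int D\mu_1\Big)^{\!\top}\int Dh=\psi .$$
Estimate both and take the difference. ∎

**Proof of Lemma 2.** (a) Replace the copies one at a time. If $Z_-$ denotes the other $k-1$ observations, then $I(\Xi;Z_-,Z)=I(\Xi;Z_-)+I(\Xi;Z\mid Z_-)$. Apply domination under the conditional law given $Z_-$.

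(b) Let $w=E[\pi(X)\mid X,\Xi]$ and $\bar w=E[\pi(X)\mid X]$. The covariate is independent of $(\Xi,\pi)$, so Pinsker's inequality gives $I(\Xi;X,A)\ge2E(w-\bar w)^2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$I(\Xi;X,\tilde A)\le E\frac{(w-\bar w)^2}{(\bar w-\kappa)(1-\bar w)}\le\frac2{c_0^2}E(w-\bar w)^2 .$$
Keeping an observation with probability $\lambda$ multiplies its information by $\lambda$.

(c) Now let $w=E[u_\pi(X)\mid X,\Xi]$ and $\bar w=E[u_\pi(X)\mid X]$. The same two inequalities give
$$I(\Xi;X,G_\pi(X))\ge\tfrac12E(w-\bar w)^2,\qquad I(\Xi;X,S)\le E\frac{t^2(w-\bar w)^2}{1-t^2\bar w^2}\le\tfrac43t^2E(w-\bar w)^2 .$$
The claim follows because $8/3\le3$. ∎

**Proof of Lemma 3.** Set
$$\gamma=1/300,\qquad \delta=(c_0^2/400)^2,\qquad C_1=1600/c_0^2,\qquad t=C_1\varepsilon/\eta\le b/2 .$$
For $\rho$ in the support of the prior, define
$$g_\rho=h\,(1/\rho-1/\pi_0),\qquad G_\rho=\lfloor g_\rho/(\gamma\eta)\rfloor .$$
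Then $\|g_\rho\|_1\le\eta/c_0^2$, so $E|G_\pi(X)|\le1+(\gamma c_0^2)^{-1}$. Comparison with the mass function $2^{-|k|}/3$ on the integers gives
$$H(G_\pi(X))\le\log3+\{1+(\gamma c_0^2)^{-1}\}\log2=:C_3 .$$

*Step 1: choice of the sample size.* Let $V$ consist of $n$ observations $(X,G_\pi(X))$, each kept with probability $3t^2$. They are independent given $\pi$, so $I(V;\pi)\le3C_3nt^2$. Let $T_1,T_2,\dots$ be further blocks of $N_1=\lceil4N/c_0^2\rceil$ records from $\pi$. For every $k$,
$$\sum_{j=0}^{k-1}I(V;T_{j+1}\mid T_1,\dots,T_j)=I(V;T_1,\dots,T_k)\le3C_3nt^2 .$$
Taking $k=\lceil3C_3nt^2/\delta\rceil$, we find $j<3C_3nt^2/\delta$ such that $T=(T_1,\dots,T_j)$ satisfies
$$I(V;T_{j+1}\mid T)\le\delta.\tag{S2}$$
The number of records in $T$ is $m=jN_1\le C_2nN\varepsilon^2/\eta^2$, with $C_2=15C_3C_1^2/(\delta c_0^2)$. Let $\pi'$ be a conditionally independent copy of $\pi$ given $T$.

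*Step 2: a confounding direction.* Put $\bar G(x)=E[G_\pi(x)\mid T]$, and define
$$u=\operatorname{sign}(G_\pi-\bar G),\qquad \Gamma=E\int u\,(g_\pi-g_{\pi'}),\qquad \Delta=E\|G_\pi-\bar G\|_1 .$$
We have $E[G_{\pi'}\mid T,\pi]=\bar G$, and any two rounding errors differ by less than $\gamma\eta$. Hence $\Gamma\ge\gamma\eta(\Delta-1)$. Also $|g_\pi-g_{\pi'}|\ge|h||\pi-\pi'|$. Therefore
$$E\|\pi-\pi'\|_h\le\gamma\eta(2\Delta+1)\le2\Gamma+3\gamma\eta.\tag{S3}$$

*Step 3: two close experiments.* Given $(T,\pi,\pi')$, draw a sample $O$ of $n$ sign observations with mean $tu$. Independently draw a sample $U$ of $N$ shifted records. These come from $\pi$ in experiment 1 and from $\pi'$ in experiment 0.

Given $T$, the law of $(O,U)$ in experiment 0 is the product of its marginals in experiment 1. The Kullback–Leibler divergence between the two laws of $(T,O,U)$ is thus $I(O;U\mid T)$, computed in experiment 1. Given $T$, the value $u(x)$ is a fixed function of $(x,G_\pi(x))$. Lemma 2(a) and (c), with $\Xi=U$, give
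$$I(O;U\mid T)\le I(V;U\mid T).$$

Next take $N_1$ shifted records from $\pi$, and keep each with probability $c_0^2$. The number kept is binomial with mean at least $4N$. By Chebyshev's inequality, it is at least $N$ with probability at least $1/2$. The pattern of blanks is independent of everything else, so these observations carry at least $I(V;U\mid T)/2$ information about $V$, given $T$. Lemma 2(a) and (b), with $\Xi=V$, and (S2) now yield $I(V;U\mid T)\le2\delta$. By Pinsker's inequality, the two experiments are within $\sqrt\delta$ in total variation.

*Step 4: use of the estimator.* Build a dataset from $(O,U)$ and $N$ independent coins with success probability $\kappa$.

- For $i\le n$, use $(X,1,S)$ from the $i$th element of $O$ on success. Otherwise use $(X,\tilde A,0)$ from the $i$th element of $U$.
- For $i>n$, use the $i$th element of $U$, replacing $\tilde A$ by $1$ on success.

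Given $(T,\pi,\pi')$, this is a semi-supervised sample from $Q(\rho,tu)\in\mathcal P(0,b)$. Here $\rho=\pi$ in experiment 1 and $\rho=\pi'$ in experiment 0.

Under this law, $\hat\psi_0=n^{-1}\sum_{i\le n}h(X_i)A_iY_i/\pi_0(X_i)$ has mean $\kappa t\int hu/\pi_0$ and standard deviation at most $\varepsilon/c_0$. By (S1), $\hat\psi-\hat\psi_0$ estimates
$$\xi=\kappa t\int ug_\rho$$
with risk at most $2\varepsilon/c_0$. Since $|\xi|\le\kappa t\eta/c_0^2$, truncating the estimate at this absolute value does not increase its risk. The expectations of the truncated estimate in the two experiments differ by at most $2\kappa t\eta\sqrt\delta/c_0^2$. Those of $\xi$ differ by $\kappa t\Gamma$. Consequently,
$$\Gamma\le\frac{4\varepsilon}{c_0\kappa t}+\frac{2\eta\sqrt\delta}{c_0^2}=\frac{8\eta}{c_0^2C_1}+\frac{\eta}{200}=\frac\eta{100}.$$
By (S3), $E\|\pi-\pi'\|_h\le3\eta/100\le\eta/25$. ∎

**Proof of Lemma 4.** With $e_a=\mu_a-\mu_a^*$, the conditional bias equals $(\pi\omega_1-1)e_1-\{(1-\pi)\omega_0-1\}e_0$. Both claims follow from the identities
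$$\pi\omega_1-1=-\frac{(\hat\pi-\pi)^2+\pi(\tilde\pi-\pi)}{\hat\pi^2},\qquad(1-\pi)\omega_0-1=-\frac{(\hat\pi-\pi)^2-(1-\pi)(\tilde\pi-\pi)}{(1-\hat\pi)^2}.\qquad∎$$

## C Proof of the main results

**Proof of Theorem 1.** By Lemma 1, the hypothesis of Lemma 3 holds with $\varepsilon=2R(n,N,b)+n^{-1/2}$. Put
$$\Lambda=\max(C_1,\sqrt{8C_2}),\qquad\eta_k=2^k\Lambda\varepsilon/b,\qquad m_k=\lfloor C_2nN\varepsilon^2/\eta_k^2\rfloor .$$
We first construct a learner for a finite subset $\Pi'\subset\Pi$ by repeatedly halving the error. Choose $k_0$ with $\eta_{k_0}\ge1$, and start from any $\pi^{(k_0)}\in\Pi'$.

For $k=k_0,\dots,1$, let $\mathcal B_k=\{\rho\in\Pi':\|\rho-\pi^{(k)}\|_h\le\eta_k\}$. The risk vectors of randomized $\mathcal B_k$-valued rules based on $m_k$ records form a bounded convex subset of $\mathbb R^{\mathcal B_k}$. By Lemma 3, every prior has Bayes risk at most $\eta_k/25$. The minimax theorem therefore gives a rule with risk at most $\eta_k/24$ throughout $\mathcal B_k$.

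Run this rule on $16k$ fresh samples, and apply the majority device of Nemirovsky and Yudin (1983). That is, let $\pi^{(k-1)}$ be an output within $\eta_k/3$ of more than half of the outputs, or any output if none qualifies.

Suppose that $\pi\in\mathcal B_k$. By Markov's inequality, each output is within $\eta_k/6$ of $\pi$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs are this close with probability at least $1-e^{-2k}$. On that event a qualifying output exists. Any qualifying output is then within $\eta_k/3+\eta_k/6=\eta_{k-1}$ of $\pi$.

In all cases $\|\pi^{(k-1)}-\pi^{(k)}\|_h\le\eta_k$. If the first failure occurs at stage $k$, the final error is thus at most $\eta_k+\sum_{l=1}^k\eta_l\le3\eta_k$. Hence, for every $\pi\in\Pi'$,
$$E\|\pi^{(0)}-\pi\|_h\le\eta_0\Big\{1+3\sum_{k\ge1}(2e^{-2})^k\Big\}\le3\eta_0 .$$
The number of records used is at most
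$$\sum_{k\ge1}16k\,m_k\le\frac{16C_2nNb^2}{\Lambda^2}\sum_{k\ge1}k4^{-k}\le nNb^2 .$$

Finally, let $\Pi'$ be a $\zeta$-net of $\Pi$ in $L_1(P)$. Moving $\pi$ to its nearest net point changes the loss by at most $\zeta$. It changes the law of the records by at most $nNb^2\zeta$ in total variation. The loss is bounded by one, so
$$r_h(nNb^2)\le3\eta_0+(1+nNb^2)\zeta .$$
Letting $\zeta\to0$ gives $b\,r_h(nNb^2)\le3\Lambda\varepsilon$. ∎

**Proof of Theorem 2.** For the lower bound, Theorem 1 leaves only $R\gtrsim n^{-1/2}$ to be shown. Fix $\pi\in\Pi$ and $h=h_1$. Let $Y=AS$, where the sign $S$ is independent of $A$ given $X$ and has conditional mean $\pm h/(4\sqrt n)$. The two datasets have Kullback–Leibler divergence at most $4/15$, and $\psi=\pm(4K^2\sqrt n)^{-1}$. The two-point bound and Lemma 1 give the claim.

For the upper bound, reserve $\lfloor n/2\rfloor$ labeled units. For each $k$, use the other records to obtain $\hat\pi_k$ with values in $[c_0,1-c_0]$ and
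$$E\|\hat\pi_k-\pi\|_{h_k}\le r(N/2)+n^{-1/2}.$$
Let $\hat\beta_k$ average $D_k\hat\varphi$ over the reserved units, with $\hat\pi=\tilde\pi=\hat\pi_k$. By Lemma 4, its conditional bias is $O(b\|\hat\pi_k-\pi\|_{h_k})$ and its conditional variance is $O(1/n)$. Now use $p\le K^2$, $\|\beta\|\le2$ and
$$|\min(\|\hat\beta\|,2)^2-\theta|\le4\|\hat\beta-\beta\|.\tag{S4}$$
∎

**Proof of Theorem 3.** The projection estimator on $J$ has mean $\pi_q$. Its coefficient vector has covariance at most $|J|^{-1}$ times the identity. Hence
$$E\|\hat\pi-\pi\|_2^2\lesssim N^{-2s/(2s+1)},\qquad E\|\tilde\pi\|_2^2\lesssim1+q_2/N .$$
Let $g=D_k$. Given $J_1$ and $J_2$, the variance of $\hat\beta_k$ is $O\{(1+\|\tilde\pi\|_2^2)/n\}$. By Lemma 4, its conditional bias is
$$\int ga_1(\hat\pi-\pi)^2+\int ga_2(\pi_{q_2}-\pi)+\int ga_2(\tilde\pi-\pi_{q_2}).\tag{S5}$$
Given $J_1$, the last term has mean zero. By Bessel's inequality, its variance is at most $\|ga_2\|_2^2/|J_2|\lesssim b^2/N$. Thus
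$$E|\hat\beta_k-\beta_k|\lesssim n^{-1/2}+\sqrt{\frac{q_2}{nN}}+bN^{-2s/(2s+1)}+bq_2^{-s}.$$
Since $1\le nNb^2\le N^2$, each of the last three terms is $O\{b(nNb^2)^{-s/(2s+1)}\}$. Apply (S4). The final assertion follows from Theorem 2. ∎

**Proof of Theorem 4.** Consider either fit, with sample $J$ and dimension bound $q$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), the empirical Gram matrix of $z$ has smallest eigenvalue at least $1/2$, except with probability at most $q\exp\{-|J|/(8Lq)\}=o(1)$.

Condition on the covariates in $J$, and work on this event. The fit equals $\bar\pi+z^\top\chi$, where $\bar\pi$ is the least squares fit of $\pi$. The vector $\chi$ has mean zero and covariance at most $|J|^{-1}$ times the identity. Empirical projection is a contraction, so
$$\|\bar\pi-\pi_q\|_2^2\le\frac2{|J|}\sum_{j\in J}(\pi-\pi_q)^2(X_j)=O_p(q^{-2s}).$$
It follows that $\|\hat\pi-\pi\|_2^2=O_p(N^{-2s/(2s+1)})$ and $\|\tilde\pi-\pi\|_2=o_p(1)$.

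By Lemma 4 and Chebyshev's inequality, the average in the theorem is within $o_p(n^{-1/2})$ of its conditional mean given the units outside $J_0$. That mean is (S5) with $\pi_{q_2}$ replaced by the function $\bar\pi$ of the second fit. Because $ga_2$ does not depend on $J_2$, the mean is
$$O_p\big(bN^{-2s/(2s+1)}+bq_2^{-s}+bN^{-1/2}\big).$$
This is $o_p(n^{-1/2})$, since $2s/(2s+1)\ge\min(s,1/2)$ and $q_2\le N$. ∎

**Proof of Theorem 5.** The general lower bound follows from Theorem 2. Its attainment is Remark 3.

*Step 1: the upper bound.* Least squares over a finite set $\mathcal N$ of $[0,1]$-valued functions, based on $m$ records, satisfies
$$E\|\hat\pi-\pi\|_2^2\lesssim\min_{\rho\in\mathcal N}\|\rho-\pi\|_2^2+\frac{1+\log|\mathcal N|}m$$
(Györfi et al., 2002, Theorem 7.1). With a net of radius $m^{-s/(2s+1)}$, the right side is $O(m^{-2s/(2s+1)})$. Theorem 2 then gives $R\lesssim n^{-1/2}+bN^{-s/(2s+1)}$.

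For the other term in the minimum we match moments, in the spirit of Wang and Shah (2024) and Gu (2026). Let $g=D_k$ and $\nu=\pi(\mu_1-\mu_1^*)$, so that $|\nu|\le b$. By (S4) and the symmetry between the arms, it suffices to estimate $\int g\nu/\pi$.

Use the split of Algorithm 1. Let $\mathcal N$ be the net in Assumption 4 with radius $\eta=(nb^2)^{-s}$. For $\rho\in\mathcal N$, let $\Psi(\rho)$ be the average of $gA(Y-\mu_1^*)/\rho$ over $J_0$. Its mean is $\int g\nu/\rho$. By Hoeffding's inequality, the centered process has sub-Gaussian increments of scale $O(n^{-1/2}\|\rho-\rho'\|_\infty)$. Dudley's entropy bound and $s<1/2$ give
$$E\max_{\rho\in\mathcal N}\Big|\Psi(\rho)-\int g\nu/\rho\Big|\lesssim n^{-1/2}\int_0^1\max(x,\eta)^{-1/(2s)}\,dx\lesssim n^{-1/2}\eta^{1-1/(2s)}=b\eta .$$
Among functions bounded by $b$, choose $\hat\nu$ to minimize $\max_{\rho\in\mathcal N}|\Psi(\rho)-\int g\hat\nu/\rho|$ to within $b\eta$. Only finitely many integrals are involved, so the choice can be made measurably from a countable set. Comparing with $\nu$ and passing from the net to $\pi$, we obtain
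$$E\Big|\int g(\hat\nu-\nu)/\pi\Big|\lesssim b\eta .$$

Let $\hat\pi$ be the least squares learner above, computed on $J_1$, and report
$$2\int\frac{g\hat\nu}{\hat\pi}-\frac1{|J_2|}\sum_{j\in J_2}A_j\frac{g\hat\nu}{\hat\pi^2}(X_j).$$
Given $J_0$ and $J_1$, this estimates $\int g\hat\nu/\pi$ with bias $O(b\|\hat\pi-\pi\|_2^2)$ and standard deviation $O(bN^{-1/2})$. Both are $O(b\eta)$ in expectation, because $s<1/2$ and $N\ge nb^2$.

*Step 2: the model $\Pi_s$ satisfies the assumptions.* Take $c_0=1/4$, $K=1$ and $h=X_0$. The members of level at most $\ell+1$ form a sup-norm $2^{-\ell}$-net, whose log-cardinality is $O(2^{\ell/s})$. Distinct members of level $\ell$ are at $L_1$ distance $2^{-\ell}$, and their Kullback–Leibler divergence is $O(4^{-\ell})$ per record. Fano's inequality, with $2^\ell$ a sufficiently large multiple of $m^{s/(2s+1)}$, gives $r(m)\gtrsim m^{-s/(2s+1)}$.

*Step 3: the lower bound for $\Pi_s$.* Let $\ell\ge2$ be the smallest integer with
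$$2^{\ell/s}\ge nb^2+5N4^{-\ell}+3,$$
and put $\eta=2^{-\ell}$. Minimality and $nb^2\ge1$ give $\eta\gtrsim\min\{(nb^2)^{-s},N^{-s/(2s+1)}\}$. For $j\le M_\ell$, consider
$$Q_j^\pm=Q(1/2+\eta X_{\ell j},\ \pm bX_0X_{\ell j}).$$
Here $\kappa=1/8$. By (S1), $\psi=\mp\kappa b\eta/(1/4-\eta^2)$ for every $j$, which has absolute value at least $b\eta/2$.

Under the reference law $Q(1/2,0)$, the pair $(A,Y)$ is independent of $X$. The likelihood ratio of a labeled unit under $Q_j^\pm$ has the form $1+X_{\ell j}f_\pm(X_0,A,Y)$, where
$$Ef_\pm^2=\kappa b^2+\frac{\eta^2}{1/2-\kappa}+2\eta^2\le b^2+5\eta^2 .$$
For an unlabeled unit, the ratio is $1+2\eta X_{\ell j}(2A-1)$. Ratios with different $j$ are uncorrelated under the reference law. For either sign, the uniform mixture over $j$ of the laws of the whole dataset therefore has $\chi^2$ divergence from the reference at most
$$M_\ell^{-1}\exp(nb^2+5N\eta^2)\le e^{-3}.$$
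The two mixtures are thus within $e^{-3/2}<1/4$ in total variation. Every estimator of $\psi$ has maximal risk at least $3b\eta/8$. Lemma 1 gives $R\gtrsim b\eta$, and Theorem 2 supplies the term $n^{-1/2}$. ∎
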